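# Overcomplete Mutual Angular Regularization Selects Sparse Sign Vectors and Root Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual angular regularizer (MAR) of Xie, Deng and Xing scores $K$ components in $\mathbb R^D$ by the mean of their pairwise non-obtuse angles minus $\gamma$ times the variance of these angles. For $K\le D$ its maximizers are the orthogonal systems. We ask what it prefers when $K\gg D$, and find that this rotation-invariant score induces sparsity. For every integer $k\ge2$ there is an open interval of weights $\gamma$, independent of $K$ and $D$, on which we determine the maximum up to $O(1/K+1/D^2)$. On this interval, almost every component of any near-maximizer is close to a normalized signed sum of exactly $k$ vectors from one orthonormal basis. We also find exact maximizers: for large $D$, $K=D(D-1)$ and suitable $\gamma\approx8.35$, the root system of type $\mathsf D$ is the unique one. Linear programming bounds cannot give the result on intervals, since we show that they are asymptotically sharp only at a discrete sequence of weights. Our main tool is a dimension-free integrality inequality for nearly tight frames, whose error is linear in the squared perturbation.

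## 1 Introduction

A latent variable model describes data through $K$ component vectors in $\mathbb R^D$, and it wastes capacity when these vectors are redundant. Xie, Deng and Xing (2015) proposed the mutual angular regularizer $\Omega_\gamma$ as a remedy. Its first term rewards a large mean angle between components. Its second term, with weight $\gamma$, penalizes the variance of the angles, so that the components spread evenly and do not form groups.

Their study of $\Omega_\gamma$ assumes linearly independent components. All angles can then equal $\pi/2$, and the variance term has no influence on the maximizer. Many dictionaries and hidden layers, however, are overcomplete. When $K>D$ the determinant surrogate of that paper is constant, and the two terms of the MAR compete. This raises a basic question: *which overcomplete dictionaries does the MAR regard as the most diverse?*

One might expect components scattered uniformly over the sphere. Their mean angle falls short of $\pi/2$ by order $D^{-1/2}$, whereas even a repeated orthonormal basis loses only order $1/D$. We show that for infinitely many ranges of $\gamma$ the best dictionaries are of a third kind. They single out an orthonormal basis, and their components are sparse sign vectors in that basis. The variance weight sets the sparsity level.

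Our contributions are as follows.

- **Optimal value.** For each $k\ge2$ and all $\gamma$ in an open interval $\mathcal I_k$,
$$\max\Omega_\gamma=\frac\pi2-\frac{k^2}{D}\Big(\arcsin\frac1k+\gamma\arcsin^2\frac1k\Big)+O\Big(\frac1K+\frac1{D^2}\Big).$$
The interval surrounds an explicit weight $\gamma_k$ (Theorem 1).
- **Integrality.** We prove an inequality that prevents the nonzero inner products of a nearly tight frame from drifting away from $\pm1/k$ (Theorem 2).
- **Structure.** On $\mathcal I_k$, every near-maximizer is asymptotically $k$-sparse in some orthonormal basis (Theorem 3).
- **Exact maximizers.** We determine all maximizers for infinitely many sizes $(K,D)$, and these include root systems (Theorem 4).
- **Other weights.** We find exactly the weights at which the linear programming bound is asymptotically sharp, and we locate a further transition at $\gamma\sim\sqrt D$ (Theorems 5 and 6).

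Section 2 discusses earlier work. Section 3 proves the main results, Section 4 treats exact maximizers, and Section 5 analyzes the other weights. Section 6 concludes. The lemmas are proved in the appendices.

## 2 Related Works

**Diversity and angles between lines.** Besides the MAR, repulsive energies on the sphere have been used to diversify neurons (Liu et al., 2018). At $\gamma=0$, maximizing the MAR is the problem of Fejes Tóth (1959), whose conjectured solution is a repeated orthonormal basis. Lim and McCann (2020) studied powers of the angle. Bilyk and Matzke (2018) bounded the expected angle between two independent, identically distributed lines by $\pi/2-69/(50D)$. They compared the angle with the frame potential (Welch, 1974; Benedetto and Fickus, 2003). That comparison is our starting point, and we also borrow their use of orthogonal sums. We know of no earlier determination of overcomplete maximizers in high dimension for any $\gamma>0$.

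**Energy minimization on spheres.** The standard route to optimality is linear programming. Cohn and Kumar (2007) used it for sharp configurations, and Bilyk et al. (2019) used it for $p$-frame energies. Those results concern special configurations at which the bound is attained. In Theorem 1 it is not attained, even asymptotically, except at the single weight $\gamma_k$.

**Graphs with bounded least eigenvalue.** Lines at angles $60^\circ$ and $90^\circ$ are governed by root systems (Cameron et al., 1976). Kim, Koolen and Yang (2016), extending work of Hoffman, cover graphs of bounded least eigenvalue by near-cliques. The closest work to our method is by Jin et al. (2025). They show that a dense graph whose least eigenvalue is not too negative is close to a union of cliques, which approximately quantizes the density of a regular such graph. Passing to neighborhoods and using triple Hadamard products both appear there, the latter inspired by Räty, Sudakov and Tomon (2023). We use both ideas. Our inner products are arbitrary real numbers, however, and we need an error *linear* in the squared rounding error. Qualitative closeness, or any smaller power of that error, would not give an interval of weights.

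## 3 Mutual Angular Regularization of Overcomplete Models

### 3.1 Setup

A *dictionary* $\mathbf A$ is a list of unit vectors $a_1,\dots,a_K\in\mathbb R^D$. Put $t_{ij}=|a_i\cdot a_j|$ and $\phi_{ij}=\arcsin t_{ij}$, so that the non-obtuse angle is $\pi/2-\phi_{ij}$. A bar denotes an average over ordered pairs $i\ne j$. For $\gamma\ge0$ the MAR is $\Omega_\gamma=\pi/2-\Phi_\gamma$, where
$$\Phi_\gamma(\mathbf A)=\bar\phi+\gamma\big(\overline{\phi^2}-\bar\phi^{\,2}\big).$$
Let $\Phi^*_\gamma(K,D)$ be the minimum of $\Phi_\gamma$. We will use the Welch bound
$$\overline{t^2}\ \ge\ \omega:=\frac{K-D}{D(K-1)},\tag{1}$$
in which equality holds exactly for *tight frames*, meaning $\sum_i a_ia_i^{\mathsf T}=(K/D)I$.

For a finitely supported probability measure $\mu$ on the unit sphere, define
$$\mathcal E_\gamma(\mu)=\iint\psi_\gamma(|x\cdot y|)\,d\mu\,d\mu,\qquad \psi_\gamma(t)=\arcsin t+\gamma\arcsin^2t .$$
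Let $\mu_{\mathbf A}$ be the empirical measure of $\mathbf A$. For integers $k\ge2$ put
$$\phi_k=\arcsin\frac1k,\qquad c_k(\gamma)=k^2\psi_\gamma(1/k),\qquad \gamma_k=\frac{2\phi_k\cot\phi_k-1}{2\phi_k(1-\phi_k\cot\phi_k)} .$$
Thus $\gamma_2\approx8.35$, $\gamma_3\approx35.0$, $\gamma_4\approx88.6$, and $\gamma_k\sim3k^3/2$.

Finally, let $n(\tau)=\operatorname{sgn}\tau$ for $|\tau|>1/2$ and $n(\tau)=0$ otherwise, and let $g(\tau)=|\tau|(|\tau|-1)^2$. Checking the two ranges of $|\tau|$ gives, with $n=n(\tau)$ and $g=g(\tau)$,
$$(\tau-n)^2\le2g,\quad |\tau|\le2\tau^2+4g,\quad \big|\tau^2-|\tau|-(\tau-n)n\big|\le4g,\quad \big|2|\tau|-\tau^2-|n|\big|\le8g.\tag{2}$$
Constants $C$ may change from line to line and never depend on $K$ or $D$.

### 3.2 Optimal Value

**Theorem 1.** *For every integer $k\ge2$ there are an open interval $\mathcal I_k\ni\gamma_k$ and a constant $C$ such that, for all $\gamma\in\mathcal I_k$ and $K>D\ge k$,*
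$$\Big|\max_{\mathbf A}\Omega_\gamma(\mathbf A)-\Big(\frac\pi2-\frac{c_k(\gamma)}D\Big)\Big|\le C\Big(\frac1K+\frac1{D^2}\Big).$$

For example, $c_2(\gamma_2)\approx11.2$, while the corresponding constant for a repeated basis is $\psi_{\gamma_2}(1)\approx22.2$.

The proof needs two lemmas, which are proved in Appendix A. The first replaces the MAR by a pair energy.

**Lemma 1.** *Every dictionary satisfies*
$$\mathcal E_\gamma(\mu_{\mathbf A})\le\Phi_\gamma(\mathbf A)+\gamma\Phi_\gamma(\mathbf A)^2+\psi_\gamma(1)/K,$$
*and every $\mu$ in dimension $D$ satisfies $\Phi_\gamma^*(K,D)\le\mathcal E_\gamma(\mu)$. As $D\to\infty$ and $K/D\to\infty$,*
$$D\,\Phi^*_\gamma(K,D)\to c(\gamma):=\inf_{d\ge1}\ \inf_{\mu\text{ on }\mathbb S^{d-1}}d\,\mathcal E_\gamma(\mu).$$

**Lemma 2.** *The function $\psi_\gamma(t)/t^2$ on $(0,1]$ strictly decreases up to a point $t_\gamma\in(0,1)$ and strictly increases afterwards. We have $t_\gamma=1/k$ if and only if $\gamma=\gamma_k$.*

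*Fix $\hat\gamma\ge0$ and let $\kappa=1/t_{\hat\gamma}$. There are $b>0$ and an affine function $\lambda$ with $\lambda(\hat\gamma)=0$ such that, for all $\gamma$ near $\hat\gamma$, we have $\psi_\gamma(1/\kappa)\ge b$ and*
$$\psi_\gamma(|\tau|/\kappa)\ \ge\ \psi_\gamma(1/\kappa)\,\tau^2+\lambda(\gamma)\,(\tau^2-|\tau|)+b\,g(\tau)\qquad(|\tau|\le\kappa).\tag{3}$$

The middle term of (3) is the difficulty. It vanishes to first order at $|\tau|=1$, while $g$ vanishes to second order. So when $\gamma\ne\hat\gamma$, a dictionary would gain by shifting all its nonzero inner products slightly. The next theorem, proved in Section 3.3, rules out such a shift.

**Theorem 2.** *Let $\kappa\ge1$, and let $m$ be a finitely supported positive measure on $\{x\in\mathbb R^D:\|x\|^2=\kappa\}$. Put*
$$S=\int xx^{\mathsf T}dm,\qquad\Delta=\|S-I\|_F^2+\iint g(x\cdot y)\,dm\,dm .$$
*Then, with $C$ depending only on $\kappa$,*
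$$\Big|\iint\big((x\cdot y)^2-|x\cdot y|\big)\,dm\,dm\Big|\le C\Delta.\tag{4}$$
*If $\kappa$ is not an integer, the total mass of $m$ is also at most $C\Delta$.*

**Proof of Theorem 1.** Let $\mu_k$ be uniform on the normalized indicator vectors of the $k$-subsets of $\{1,\dots,D\}$. Two independent subsets share exactly one point with probability at most $k^2/D$. They share more with probability at most $C/D^2$. Hence, for every $\gamma$,
$$\Phi_\gamma^*(K,D)\le\mathcal E_\gamma(\mu_k)\le c_k(\gamma)/D+C\psi_\gamma(1)/D^2,\tag{5}$$
where $C$ depends only on $k$.

For the lower bound take $\hat\gamma$ and $\kappa$ as in Lemma 2. Given $\mu$, scale its vectors by $\sqrt\kappa$ and its mass by $D/\kappa$, and call the result $m$. Then $\operatorname{tr}S=D$, so
$$\iint(x\cdot y)^2dm\,dm=\|S\|_F^2=D+\|S-I\|_F^2.$$
Integrating (3) and applying (4) gives
$$(D/\kappa)^2\,\mathcal E_\gamma(\mu)\ge\psi_\gamma(1/\kappa)D+(b-C|\lambda(\gamma)|)\Delta.$$
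On a bounded open interval around $\hat\gamma$, independent of $D$ and $\mu$, we therefore have
$$D\,\mathcal E_\gamma(\mu)\ \ge\ \kappa^2\psi_\gamma(1/\kappa)+\frac b2\cdot\frac{\Delta}{D}.\tag{6}$$
Take $\hat\gamma=\gamma_k$, so that $\kappa=k$, and call this interval $\mathcal I_k$. Lemma 1 and (6) give $c_k(\gamma)/D\le\Phi_\gamma^*+\gamma(\Phi_\gamma^*)^2+\psi_\gamma(1)/K$. Since $\Phi^*_\gamma\le C/D$ by (5), the theorem follows. ∎

### 3.3 The Integrality Inequality

We examine the vectors that have a large inner product with a fixed $x$. After a change of signs, they should split into cliques of unit mass. The number of cliques is an integer, and it also approximates $\|x\|^2$. The task is to count the cliques with an error of second order.

Put $L=16\kappa+8$. Call $\nu$ *admissible* if it is a finitely supported positive measure of mass $|\nu|\le L$ on the ball $\|y\|^2\le\kappa$ of some $\mathbb R^D\subset\ell^2$. For such $\nu$ let
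$$v=\int y\,d\nu,\qquad\varepsilon(\nu)=\iint\big(y\cdot z-n(y\cdot z)\big)^2d\nu\,d\nu+\int(y\cdot v-1)^2d\nu .$$
The following two lemmas are proved in Appendix B.

**Lemma 3.** *For every $\eta\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(\kappa,\eta)>0$ with the following property. If $\nu$ is admissible and $\varepsilon(\nu)\le\varepsilon_0$, there are orthonormal $e_1,\dots,e_j\in\ell^2$, with $0\le j\le L$, such that*
$$|\nu(U_a)-1|\le\eta,\qquad\nu\Big(\big(\textstyle\bigcup_aU_a\big)^c\Big)\le\eta,\qquad\displaystyle\int\big(w\cdot(y-\iota(y))\big)^2d\nu(y)\le\eta\|w\|^2\quad\text{for all }w.\tag{7}$$
*Here $\iota(y)=\sum_a[y\cdot e_a]e_a$, the bracket denotes a nearest integer, and $U_a=\{y:\iota(y)=e_a\}$. Consequently $\|v-\sum_ae_a\|\le C\sqrt\eta$, with $C=C(\kappa)$.*

**Lemma 4.** *For admissible $\nu$, the number*
$$\chi(\nu)=2|\nu|-\iint n(y\cdot z)\,d\nu\,d\nu$$
*is within $C(\kappa)\,\varepsilon(\nu)$ of an integer.*

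**Proof of Theorem 2.** Write $dx$ for $dm(x)$, and put
$$T_{xy}=x\cdot y,\qquad N_{xy}=n(x\cdot y),\qquad E=T-N,\qquad\delta(x)=\int g(x\cdot y)\,dy.$$

*Step 1: bounding the degrees.* Let $u(x)=x^{\mathsf T}Sx=\int T_{xy}^2dy$. Since $s(s-2)\le(s-1)^2$ for real $s$,
$$\int(u-2\kappa)_+\,dx\le\int x^{\mathsf T}(S-2I)_+x\,dx=\operatorname{tr}S(S-2I)_+\le\Delta.$$
Also $\int\delta\le\Delta$. So the set $Y=\{x:u(x)>4\kappa\text{ or }\delta(x)>1\}$ satisfies $m(Y)+\int_Yu\le C\Delta$.

Delete $Y$. The squared Frobenius norm of the change in $S$ is $\iint_{Y\times Y}T_{xy}^2\le\int_Yu$, so $\Delta$ grows by at most a constant factor. By (2), the integral in (4) changes by at most $2\int_Y(3u+4\delta)\le C\Delta$. It thus suffices to prove both assertions for the remaining measure.

For that measure, (2) gives $\int|T_{xy}|dy\le L/2$ on the support. Hence each neighborhood $\mathcal N_x=\{y:N_{xy}\ne0\}$ has mass at most $L$. By the Schur test, the integral operators $T$ and $N$ on $L^2(m)$ have norm at most $L$. So does $S$, which has the same nonzero eigenvalues as $T$.

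*Step 2: a local identity.* Define
$$\varepsilon_x=\delta(x)+\|Sx-x\|^2+\int_{\mathcal N_x}\delta(y)\,dy.$$
Since $\int\|Sx-x\|^2dx=\operatorname{tr}S(S-I)^2\le L\Delta$, we have
$$\int\varepsilon_x\,dx\le C\Delta.\tag{8}$$
Let $\nu_x$ be the image of $m|_{\mathcal N_x}$ under $y\mapsto N_{xy}y$. It is admissible, and its first moment is $v_x=\int N_{xy}y\,dy$. We have
$$\|Sx-v_x\|^2=\Big\|\int E_{xy}\,y\,dy\Big\|^2\le\|S\|_{\rm op}\int E_{xy}^2\,dy\le2L\delta(x),$$
so $\|v_x-x\|^2\le C\varepsilon_x$. For $y\in\mathcal N_x$,
$$N_{xy}y\cdot v_x-1=N_{xy}E_{xy}+N_{xy}y\cdot(v_x-x).$$
Together with (2), this shows that $\varepsilon(\nu_x)\le C\varepsilon_x$.

Now put
$$\sigma_x=\int N_{xy}E_{xy}\,dy,\qquad\Sigma_x=\iint N_{xy}N_{xz}E_{yz}\,dy\,dz.$$
Cauchy–Schwarz gives $|\sigma_x|+|\Sigma_x|\le C\sqrt{\varepsilon_x}$. Moreover $v_x\cdot x=|\nu_x|+\sigma_x$ and $\|v_x\|^2=\iint n(y\cdot z)\,d\nu_xd\nu_x+\Sigma_x$. Therefore
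$$\|v_x-x\|^2=\kappa-\chi(\nu_x)-2\sigma_x+\Sigma_x.$$
By Lemma 4 there is an integer $j_x$ with
$$|\kappa-j_x-(2\sigma_x-\Sigma_x)|\le C\varepsilon_x.\tag{9}$$
The nonzero values of $|\kappa-j|$, for $j\in\mathbb Z$, are bounded away from zero. So there is $\varepsilon_1=\varepsilon_1(\kappa)>0$ such that $\varepsilon_x\le\varepsilon_1$ forces $j_x=\kappa$. If $\kappa$ is not an integer, then $\varepsilon_x>\varepsilon_1$ for all $x$, and (8) gives the bound on the total mass. In every case
$$|2\sigma_x-\Sigma_x|\le C\varepsilon_x.\tag{10}$$
This follows from (9) when $\varepsilon_x\le\varepsilon_1$, and from $\sqrt{\varepsilon_x}\le\varepsilon_x/\sqrt{\varepsilon_1}$ otherwise.

*Step 3: averaging.* In this step, products are operator products and $\langle\cdot,\cdot\rangle$ is the Hilbert–Schmidt inner product. We have $\int\sigma_x=\langle N,E\rangle$ and $\int\Sigma_x=\langle N^2,E\rangle$. Also
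$$N^2-N=(T^2-T)-ET-NE+E.$$
Here $\|E\|_{\rm HS}^2\le2\Delta$ and $\|T^2-T\|_{\rm HS}=\|S^2-S\|_F\le L\sqrt\Delta$. Hence
$$\Big|\int(\Sigma_x-\sigma_x)\,dx\Big|=|\langle N^2-N,E\rangle|\le C\Delta.$$
By (8) and (10), also $|\int(2\sigma_x-\Sigma_x)|\le C\Delta$. Adding gives $|\int\sigma_x|\le C\Delta$. By the third inequality in (2), $\int\sigma_x$ differs from the integral in (4) by at most $4\Delta$. ∎

### 3.4 Structure of the Maximizers

**Theorem 3.** *Fix $k\ge2$ and $\gamma\in\mathcal I_k$. Consider a sequence of dictionaries with $D\to\infty$, $K/D\to\infty$ and $\Omega_\gamma(\mathbf A)\ge\max\Omega_\gamma-o(1/D)$. Then there are orthonormal bases $u_1,\dots,u_D$ of $\mathbb R^D$ such that all but $o(K)$ components lie within distance $o(1)$ of a vector*
$$\frac{\pm u_{l_1}\pm\dots\pm u_{l_k}}{\sqrt k},\qquad l_1<\dots<l_k .$$

The theorem also applies to maximizers of a data term plus a positive multiple of $\Omega_\gamma$, provided the range of the data term divided by that multiple is $o(1/D)$.

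**Proof.** Form $m$ from $\mu_{\mathbf A}$ as in the proof of Theorem 1. Each component has mass $D/(kK)$, so we may ignore sets of mass $o(D)$. Lemma 1, (5) and (6) give $\Delta=o(D)$. Delete the set $Y$ of Step 1. By (8), $\varepsilon_x=o(1)$ uniformly outside a set of mass $o(D)$. Call the points outside that set *regular*. All estimates below are uniform.

*Local axes.* For regular $x$, apply Lemma 3 to $\nu_x$ with $\eta=o(1)$. Since $\|v_x-x\|=o(1)$, we get $\|x-\sum_ae_a\|=o(1)$, and so $j=k$. By (7), the vector $\int_{U_a}y\,d\nu_x\in\mathbb R^D$ is within $o(1)$ of $e_a$. Call its normalization $f$ an *axis*.

Let $U_f\subset\mathcal N_x$ be the preimage of $U_a$, and let $s_f(y)=N_{xy}$. Then $m(U_f)=1+o(1)$, we have $|f\cdot y|\ge1/3$ on $U_f$, and
$$\int_{U_f}\big(w\cdot(s_f(y)y-f)\big)^2dy\le o(1)\|w\|^2\quad\text{for all }w,\qquad\int_{U_f}\delta(y)\,dy=o(1).\tag{11}$$

*Comparing axes.* Let $f,f'$ be axes at any two regular points. By the first part of (11), the function $s_f(y)s_{f'}(z)\,y\cdot z$ is within $o(1)$ of the constant $f\cdot f'$ in $L^2(U_f\times U_{f'})$. By the second part and (2), it is within $o(1)$ of a function with values in $\{0,\pm1\}$. Thus $f\cdot f'$ is within $o(1)$ of $\{0,\pm1\}$.

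Choose a maximal family $f_1,\dots,f_J$ of axes with pairwise inner products at most $1/2$ in absolute value. These inner products are then $o(1)$, and every axis is within $o(1)$ of some $\pm f_l$. So every regular $x$ is within $o(1)$ of a signed sum of $k$ distinct $f_l$.

*Orthogonalizing.* For large $D$, no point $y$ lies in $9k+1$ of the sets $U_{f_l}$. Otherwise its squared inner products with those $9k+1$ nearly orthonormal axes would sum to at least $k+1/9$, although $\|y\|^2=k$. It follows that $J\le CD$, and that for each $l$
$$\sum_{l'}|f_l\cdot f_{l'}|\le2\sum_{l'}\int_{U_{f_l}}\int_{U_{f_{l'}}}|y\cdot z|\,dz\,dy\le C.$$
The Gram matrix $F$ of the $f_l$ thus has bounded absolute row sums and off-diagonal entries $o(1)$. Hence $\|F-I\|_F^2=o(D)$. Since $F$ has rank at most $D$, we get $J\le D+o(D)$.

Discard $o(D)$ axes so that $J\le D$, and keep the name $F$ for the smaller Gram matrix. The polar decomposition gives orthonormal $u_1,\dots,u_J\in\mathbb R^D$ with
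$$\sum_l\|f_l-u_l\|^2=\|F^{1/2}-I\|_F^2\le\|F-I\|_F^2=o(D).$$
Discard $o(D)$ further axes so that $\|f_l-u_l\|=o(1)$ for the rest.

If the signed sum for $x$ uses $f_l$, then $|x\cdot f_l|\ge1/2$. For each $l$, such points have mass at most $4\|S\|_{\rm op}\le4L$. So the discarded axes affect mass $o(D)$ only. Completing the $u_l$ to a basis and dividing by $\sqrt k$ finishes the proof. ∎

## 4 Case Studies

### 4.1 Exact Maximizers

Let $\mathcal T_k(K,D)$ be the set of tight frames of $K$ unit vectors in $\mathbb R^D$ with $t_{ij}\in\{0,1/k\}$ for all $i\ne j$. By (1), in such a frame a fraction $p=k^2\omega$ of the pairs is non-orthogonal.

**Theorem 4.** *For each $k\ge2$ there is $D_0(k)$ such that the following holds. Suppose that $K>D\ge D_0(k)$ and that $\mathcal T_k(K,D)$ is nonempty. For all $\gamma$ in an open interval around*
$$\gamma^*=\frac{\gamma_k}{1+2\gamma_kp\phi_k}=\gamma_k-O(1/D),$$
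*the set of maximizers of $\Omega_\gamma$ is exactly $\mathcal T_k(K,D)$. This interval may depend on $K$ and $D$.*

**Proof.** All members of $\mathcal T_k(K,D)$ have $\bar\phi=p\phi_k$ and the same value $\Phi_0\le C/D$ of $\Phi_\gamma$. Put $\beta=1-2\gamma p\phi_k$ and $\gamma'=\gamma/\beta$, so that $\gamma'=\gamma_k$ when $\gamma=\gamma^*$. For large $D$ and $\gamma$ near $\gamma^*$ we have $1/2\le\beta\le1$. For every dictionary,
$$\Phi_\gamma=\beta\,\overline{\psi_{\gamma'}(t)}+\gamma(p\phi_k)^2-\gamma(\bar\phi-p\phi_k)^2.$$

Let $\mathbf A$ satisfy $\Phi_\gamma(\mathbf A)\le\Phi_0$. It suffices to show that $\mathbf A\in\mathcal T_k(K,D)$. Write
$$\tau=kt,\qquad\xi=\overline{\tau^2}-p\ge0,\qquad\sigma=\overline{\tau^2-\tau},\qquad\bar g=\overline{g(\tau)}.$$
Inequality (3), with $\hat\gamma=\gamma_k$ and $\lambda=\lambda(\gamma')$, gives
$$0\ge\beta\,(b\xi+b\bar g+\lambda\sigma)-\gamma(\bar\phi-p\phi_k)^2.\tag{12}$$
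We have $\bar\tau\le k\bar\phi\le k\Phi_0\le C/D$, and so $\xi\le k\bar\tau\le C/D$. On $[0,k]$ we also have $|\arcsin(\tau/k)-\phi_k\tau^2|\le C\tau|\tau-1|$. By Cauchy–Schwarz,
$$(\bar\phi-p\phi_k)^2\le C(\xi^2+\bar\tau\bar g)\le C(\xi+\bar g)/D.$$
For $D\ge D_0(k)$ the last term of (12) can therefore be absorbed, which leaves
$$\xi+\bar g\le C|\lambda||\sigma|.\tag{13}$$
Since $|\sigma|\le(\bar\tau\bar g)^{1/2}$, the quantities $\xi$, $\bar g$ and $\sigma$ tend to zero uniformly in $\mathbf A$ as $\gamma\to\gamma^*$. The last inequality in (2) gives
$$\big|p+\xi-2\sigma-\overline{n(\tau)}\big|\le8\bar g.$$
Both $p$ and $\overline{n(\tau)}$ are multiples of $1/(K(K-1))$, so they are equal once $\gamma$ is close enough to $\gamma^*$. Then $|\sigma|\le\xi/2+4\bar g$. For small $|\lambda|$, (13) now forces $\xi=\bar g=0$, which means $\mathbf A\in\mathcal T_k(K,D)$. ∎

### 4.2 Root Systems

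**Corollary 1.** *Let $D$ be sufficiently large and $K=D(D-1)$. For $\gamma$ in the interval of Theorem 4 with $k=2$, the maximizers of $\Omega_\gamma$ are, up to order and signs, exactly the systems*
$$\{(u_l\pm u_{l'})/\sqrt2:\ l<l'\},$$
*where $u_1,\dots,u_D$ is an orthonormal basis.*

**Proof.** These systems lie in $\mathcal T_2(K,D)$. Conversely, any member of $\mathcal T_2(K,D)$, scaled by $\sqrt2$, generates a root lattice of rank $D$ with at least $2D(D-1)$ roots. Every root lattice is an orthogonal sum of lattices $\mathsf A_r,\mathsf D_r,\mathsf E_6,\mathsf E_7,\mathsf E_8$. These have $r(r+1)$, $2r(r-1)$, $72$, $126$ and $240$ roots respectively (Conway and Sloane, 1999, Chapter 4). A summand of rank $r$ thus has at most $r\max(30,2r-2)$ roots. For $D\ge17$ the lattice must be $\mathsf D_D$, and the dictionary must contain one vector from each opposite pair of its roots. ∎

### 4.3 Higher Sparsity

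Theorem 4 applies in infinitely many dimensions for every $k$. Use the signed-matrix recursion familiar from Huang (2019):
$$W_1=(1),\qquad W_{k+1}=\begin{pmatrix}W_k&I\\ I&-W_k\end{pmatrix}.$$
The matrix $W_k$ is symmetric of order $q=2^{k-1}$, has entries in $\{0,\pm1\}$, and satisfies $W_k^2=kI$.

Index the coordinates of $\mathbb R^D$ by the affine space $\mathbb F_q^s$, with $s\ge2$. On the coordinates of each affine line, place the rows of $W_k/\sqrt k$. They form an orthonormal basis of that coordinate subspace. Every point lies on the same number of lines, so the resulting frame is tight. Two lines share at most one point, so the frame lies in $\mathcal T_k(K,D)$ with $K=D(D-1)/(q-1)$.

## 5 Analysis of Other Variance Weights

### 5.1 Fixed Weights

The limit $c(\gamma)$ of Lemma 1 is an infimum of affine functions, so it is concave. By Theorem 1 it is affine on each $\mathcal I_k$, and the slopes $k^2\phi_k^2$ are distinct. It therefore fails to be analytic somewhere between any two consecutive $\gamma_k$.

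We now compare $c$ with the linear programming bound. Let $G_r$ be the Gegenbauer polynomials of $\mathbb S^{D-1}$, normalized by $G_r(1)=1$. Suppose a polynomial $h=\sum_{j\ge0}h_jG_{2j}$ satisfies $h\le\psi_\gamma$ on $[0,1]$ and $h_j\ge0$ for $j\ge1$. Then $\mathcal E_\gamma(\mu)\ge h_0$ for all $\mu$. Let $\mathrm{LP}_D(\gamma)$ be the supremum of such $h_0$, and let $\rho(\gamma)=\psi_\gamma(t_\gamma)/t_\gamma^2$.

**Theorem 5.** *For every $\gamma\ge0$,*
$$\lim_{D\to\infty}D\cdot\mathrm{LP}_D(\gamma)=\rho(\gamma)\le c(\gamma)\le\min_{k\ge2}c_k(\gamma).$$
*The first inequality is an equality if and only if $\gamma\in\{\gamma_2,\gamma_3,\dots\}$. The second is strict at some point between any two consecutive $\gamma_k$.*

**Proof.** The two inequalities follow from (6) with $\hat\gamma=\gamma$ and from (5). At $\gamma_k$ we have $\rho=c_k$. At any other weight, $\kappa=1/t_\gamma$ is not an integer. Theorem 2 then gives $\Delta\ge D/(C\kappa)$, and (6) gives $c(\gamma)>\rho(\gamma)$.

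The difference $c_k-c_{k+1}$ is negative at $\gamma_k$ and positive at $\gamma_{k+1}$. Take $\gamma$ where it vanishes. By Lemma 2, the function $\psi_\gamma(t)/t^2$ is below $c_k$ for $1/(k+1)<t<1/k$ and is at least $c_k$ elsewhere. So $\min_jc_j=c_k$. Counting intersections as in (5) gives
$$D\,\mathcal E_\gamma\Big(\frac{\mu_k+\mu_{k+1}}2\Big)\le\frac{c_k}2+\frac{k(k+1)}2\,\psi_\gamma\Big(\frac1{\sqrt{k(k+1)}}\Big)+o(1),$$
and the limit of the right side is less than $c_k$.

The polynomial $h=\rho t^2$ shows that $\mathrm{LP}_D\ge\rho/D$. For the converse we use Laplace's formula
$$G_r(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,X\big)^r,$$
where $X$ is a coordinate of a uniform point of $\mathbb S^{D-2}$. It gives $G_2(t)=(Dt^2-1)/(D-1)$, and $|G_{2j}(0)|\le3/(D^2-1)$ for $j\ge2$. It also gives $\sup_r|G_r(t_\gamma)-t_\gamma^r|\to0$. Indeed, $X\to0$ in probability, and the powers $z^r$ on the closed unit disc are bounded by $1$ and equicontinuous at $t_\gamma$.

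Put $p=1/(Dt_\gamma^2)$. Then $(1-p)G_{2j}(0)+pG_{2j}(t_\gamma)$ vanishes for $j=1$ and is at least $-o(1/D)$ uniformly in $j\ge2$. A feasible $h$ with $h_0\ge0$ has $\sum_{j\ge1}h_j\le\psi_\gamma(1)$. Hence, for large $D$,
$$\rho/D=p\,\psi_\gamma(t_\gamma)\ge(1-p)h(0)+p\,h(t_\gamma)\ge h_0-o(1/D).\qquad∎$$

### 5.2 Growing Weights

When $\gamma$ grows with the dimension, it eventually pays to give up orthogonality and make almost all angles equal.

**Theorem 6.** *If $D$, $K/D$ and $\gamma$ tend to infinity and $\gamma=o(D)$, then*
$$\Phi_\gamma^*(K,D)=(1+o(1))\min\{\gamma/D,\ D^{-1/2}\}.$$

**Proof.** By (1), $\overline{\phi^2}\ge\omega=(1-o(1))/D$. If $\bar\phi\ge\sqrt\omega$, then $\Phi_\gamma\ge\sqrt\omega$. Otherwise $\Phi_\gamma\ge\bar\phi+\gamma(\omega-\bar\phi^2)\ge\min\{\gamma\omega,\sqrt\omega\}$, by concavity in $\bar\phi$.

For fixed $k$, (5) gives $\Phi^*_\gamma\le(k^2\phi_k^2+o(1))\gamma/D$, and $k\phi_k\to1$ as $k\to\infty$.

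For the other upper bound we add random signs to a construction of DeVore (2007). Let $q$ be the largest prime with $q^2\le D$, so that $q\sim\sqrt D$. Draw each component independently by choosing a uniform non-vertical line of $\mathbb F_q^2$ and placing independent uniform signs $\pm q^{-1/2}$ on it. Two components have $t=1/q$ unless their lines have equal slopes, which has probability $1/q$. Distinct parallel lines give $t=0$. Equal lines occur with probability $q^{-2}$ and give $\mathbb Et^2=1/q$. Thus $\mathbb E(\phi-\phi_q)^2=O(q^{-3})$. The empirical variance is at most $\overline{(\phi-\phi_q)^2}$, so
$$\mathbb E\,\Phi_\gamma\le\phi_q+O(q^{-3/2})+O(\gamma q^{-3})=(1+o(1))D^{-1/2}.\qquad∎$$

## 6 Conclusions

We asked which overcomplete dictionaries the mutual angular regularizer prefers. On an open interval of variance weights for each $k\ge2$, the answer is dictionaries of $k$-sparse sign vectors in some orthonormal basis. At suitable sizes and weights the maximizers can be identified exactly, and they include root systems. The variance term, which does not affect the optimum when $K\le D$, thus acts as a sparsity parameter when $K\gg D$.

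We have not determined $c(\gamma)$ for every $\gamma$. Lemma 3 uses compactness, so we obtain no numerical endpoints for $\mathcal I_k$. Theorem 5 shows that a single sparsity level is not always optimal between these intervals. The weight $\gamma=1$, used in the surrogate bound of Xie, Deng and Xing, lies outside all of them: approximating the uniform measure on $\mathbb S^2$ gives $c(1)\le3(\pi/2+\pi^2/4-3)<3.12$, whereas $\min_kc_k(1)>3.19$.

## Appendix A. Proof of Lemmas in Optimal Value

**Proof of Lemma 1.** We have $\overline{\psi_\gamma(t)}=\Phi_\gamma+\gamma\bar\phi^2$ and $0\le\bar\phi\le\Phi_\gamma$. Also $\mathcal E_\gamma(\mu_{\mathbf A})\le\overline{\psi_\gamma(t)}+\psi_\gamma(1)/K$. This proves the first claim. If the components are drawn independently from $\mu$, then $\mathbb E\Phi_\gamma\le\mathbb E\,\overline{\psi_\gamma(t)}=\mathcal E_\gamma(\mu)$, which proves the second.

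An orthonormal basis has energy $\psi_\gamma(1)/D$. The two claims therefore give
$$D\Phi_\gamma^*=D\inf_\mu\mathcal E_\gamma(\mu)+O(D/K+1/D).$$
The main term is at least $c(\gamma)$. Given $\mu$ in dimension $d$, the average of $\lfloor D/d\rfloor$ copies of $\mu$ in orthogonal subspaces has energy $\mathcal E_\gamma(\mu)/\lfloor D/d\rfloor$. So the upper limit of the main term is at most $d\,\mathcal E_\gamma(\mu)$, and hence at most $c(\gamma)$. ∎

**Proof of Lemma 2.** With $t=\sin\phi$, the function is $r(\phi)=(\phi^{-1}+\gamma)(\phi/\sin\phi)^2$. On $|\phi|<\pi$, the last factor is an even power series with positive coefficients and constant term $1$. Hence $r''\ge2\phi^{-3}>0$. Also $r(0^+)=\infty$ and $r'(\pi/2)=1+\gamma\pi>0$. So $r$ has a unique minimum, which is interior and nondegenerate. The equation $r'(\phi)=0$ reads
$$2\gamma\phi(1-\phi\cot\phi)=2\phi\cot\phi-1,$$
which identifies $\gamma_k$.

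For $0<\tau\le\kappa$ put $F_\gamma(\tau)=\psi_\gamma(\tau/\kappa)/\tau$ and $\lambda(\gamma)=F_\gamma'(1)-F_\gamma(1)$. Let
$$H_\gamma(\tau)=\frac{F_\gamma(\tau)-F_\gamma(1)\tau-\lambda(\gamma)(\tau-1)}{(\tau-1)^2}.$$
This function is affine in $\gamma$ and extends continuously to $[0,\kappa]$. The function $F_{\hat\gamma}(\tau)/\tau$ has a unique nondegenerate minimum at $1$. Hence $\lambda(\hat\gamma)=0$ and $H_{\hat\gamma}>0$ on $(0,\kappa]$. Also $H_{\hat\gamma}(0)=1/\kappa$. By compactness, $H_\gamma\ge b>0$ for $\gamma$ near $\hat\gamma$. Multiplying by $g(\tau)$ gives (3). Decreasing $b$ ensures $\psi_\gamma(1/\kappa)\ge b$. ∎

## Appendix B. Proof of Lemmas in the Integrality Inequality

**Proof of Lemma 3.** Suppose that (7) cannot be achieved for a sequence of admissible measures $\nu_r$ with $\varepsilon(\nu_r)\to0$. Rotate so that $S_r=\int yy^{\mathsf T}d\nu_r$ is diagonal with nonincreasing entries. Let $P_J$ project onto the first $J$ coordinates, and let $Q_J=I-P_J$. Since $\operatorname{tr}S_r\le\kappa L$,
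$$\|Q_JS_rQ_J\|_{\rm op}\le\frac{\kappa L}J,\qquad\iint(Q_Jy\cdot Q_Jz)^2d\nu_rd\nu_r\le\frac{(\kappa L)^2}J,\qquad\|Q_Jv_r\|^2\le\frac{\kappa L^2}J.\tag{14}$$
The ball of radius $\sqrt\kappa$ in $\ell^2$ is compact and metrizable in the weak topology. Along a subsequence, $\nu_r$ converges weakly to a measure $\nu$ on this space.

The distance to $\{0,\pm1\}$ is $1$-Lipschitz, so (14) gives
$$\iint\operatorname{dist}\big(P_Jy\cdot P_Jz,\{0,\pm1\}\big)^2d\nu\,d\nu\le(\kappa L)^2/J.$$
Letting $J\to\infty$ shows that $y\cdot z\in\{0,\pm1\}$ for almost every pair.

The weak and norm topologies of $\ell^2$ have the same Borel sets, and the support of $\nu$ in the norm topology has full measure. By norm continuity, $y\cdot z\in\{0,\pm1\}$ for *all* $y,z$ in this support, including $y=z$. So its nonzero points are unit vectors, and any two of them are orthogonal or opposite.

By (14), $v_r\to v=\int y\,d\nu$ in norm. Hence $\int(y\cdot v-1)^2d\nu=0$, and $y\cdot v=1$ on the support. The support thus contains neither $0$ nor an opposite pair, and each of its points $e$ has mass $e\cdot v=1$. We conclude that $\nu$ consists of unit masses at orthonormal vectors $e_1,\dots,e_j$, with $j\le L$.

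The corresponding map $\iota$ takes finitely many values on the ball, and it equals $e_a$ on a weak neighborhood of $e_a$. Therefore $\nu_r(U_a)\to1$, $|\nu_r|\to j$, and $\int\|P_J(y-\iota(y))\|^2d\nu_r\to0$ for each $J$. For unit vectors $w$, (14) gives
$$\int\big(w\cdot Q_J(y-\iota(y))\big)^2d\nu_r\le\frac{2\kappa L}J+2L\sup_y\|Q_J\iota(y)\|^2,$$
which tends to $0$ as $J\to\infty$, uniformly in $r$ and $w$. So (7) holds for large $r$, a contradiction.

For the last assertion, (7) gives $\|\int(y-\iota(y))\,d\nu\|\le\sqrt{L\eta}$. Since $\|\iota\|\le2\sqrt\kappa$, it also gives $\|\int\iota\,d\nu-\sum_ae_a\|\le C\eta$. ∎

**Proof of Lemma 4.** Write $\varepsilon=\varepsilon(\nu)$. We will fix a small $\eta=\eta(\kappa)$, and until then the constants do not depend on $\eta$. Every real number is within $1/2$ of an integer, so we may assume $\varepsilon\le\min\{\varepsilon_0(\kappa,\eta),\eta^2\}$. Apply Lemma 3. The map $\iota$ takes at most $C$ values, since $\|\iota\|\le2\sqrt\kappa$ and $j\le L$. Put $s=\sum_ae_a$ and
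$$E(y,z)=y\cdot z-n(y\cdot z),\qquad Z(y,z)=n(y\cdot z)-\iota(y)\cdot\iota(z).$$
The kernel $Z$ is symmetric, bounded and integer-valued. The main task is to improve its size from $O(\eta)$ to $O(\varepsilon)$.

*Step 1: good points.* Let $G$ be the set of $y$ in the support with $\int E(y,z)^2d\nu(z)\le\eta$ and $(y\cdot v-1)^2\le\eta$. Then $\nu(G^c)\le\varepsilon/\eta\le\eta$.

Let $y\in G$ and $z\in U_a$. Since $\iota(y)\cdot e_a$ is a nearest integer to $y\cdot e_a$, both $|Z(y,z)|/2$ and $|(y-\iota(y))\cdot e_a|$ are at most
$$|n(y\cdot z)-y\cdot e_a|\le|E(y,z)|+|y\cdot(z-\iota(z))|.$$
Squaring, integrating over $z$ and using (7) gives
$$\int Z(y,z)^2d\nu(z)\le C\eta,\qquad|(y-\iota(y))\cdot e_a|\le C\sqrt\eta\qquad(y\in G).\tag{15}$$
Since $\|v-s\|\le C\sqrt\eta$, the integer $\iota(y)\cdot s$ equals $1+O(\sqrt\eta)$. For small $\eta$ this means
$$\iota(y)\cdot s=1\qquad(y\in G).\tag{16}$$
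In particular $\iota$ does not vanish on $G$.

*Step 2: a positive semidefinite kernel near $Z$.* Regard kernels as operators on $L^2(G,\nu)$, and let $\|\cdot\|$ denote their Hilbert–Schmidt norm. Let $\Pi$ be the orthogonal projection onto the span of the $j$ functions $y\mapsto\iota(y)\cdot e_a$. These functions are bounded and have Gram matrix $I+O(\eta)$. So $\Pi$ has a kernel bounded by $C$. Using $|Z(y,z)|\le Z(y,z)^2$ and (15), we also get
$$\|Z\Pi\|^2\le C\int_G\Big(\int_G|Z(y,z)|\,d\nu(z)\Big)^2d\nu(y)\le C\eta\|Z\|^2.$$
Let $B(y,z)=y\cdot z$, and define
$$R=(I-\Pi)B(I-\Pi)=(I-\Pi)(Z+E)(I-\Pi),\qquad W=R-Z.$$
The kernel $R$ is positive semidefinite and bounded by $C$. Moreover
$$\|W\|^2\le(2\|Z\Pi\|+\|E\|)^2\le C\eta\|Z\|^2+2\varepsilon.\tag{17}$$

*Step 3: entrywise powers.* In this step, powers and positive parts of kernels are taken entrywise. Let $V\subset G$ be a level set of $\iota$. On $V\times V$ we have $\iota(y)\cdot\iota(z)\ge1$. So $Z\le0$ there, and hence $R_+\le|W|$. By the Schur product theorem, $\iint_{V\times V}R^3\ge0$. Therefore
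$$\iint_{V\times V}|R|^3\le2\iint_{V\times V}R_+^3\le C\|W\|^2.$$
Since $Z$ is integer-valued, $|R|\le|W|$ wherever $|R|\le1/2$. Thus $R^2\le W^2+2|R|^3$ everywhere, and $\iint_{V\times V}R^2\le C\|W\|^2$.

The kernel $R^2$ is also positive semidefinite. By Cauchy–Schwarz, the same bound holds over $V\times V'$ for any two level sets. Summing over the boundedly many pairs gives $\|R\|^2\le C\|W\|^2$. With (17),
$$\|Z\|^2\le C\|W\|^2\le C\eta\|Z\|^2+C\varepsilon.$$
Now fix $\eta\le1/4$ small enough for the steps above and so that $C\eta\le1/2$ here. Then
$$\iint_{G\times G}|Z|\le\|Z\|^2\le C\varepsilon,\qquad\nu(G^c)\le C\varepsilon.$$

*Step 4: counting.* Let $w=\int_G\iota\,d\nu$. By (16), $|\nu|=w\cdot s+O(\varepsilon)$. By Step 3, $\iint n(y\cdot z)\,d\nu\,d\nu=\|w\|^2+O(\varepsilon)$. Hence
$$\chi(\nu)=2w\cdot s-\|w\|^2+O(\varepsilon)=j-\|w-s\|^2+O(\varepsilon).$$
For $y\in U_a\cap G$ we have
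$$e_a\cdot w-1=(y\cdot v-1)-\int_{G^c}y\cdot z\,d\nu(z)-\int_G(Z+E)(y,z)\,d\nu(z).$$
Square this identity and integrate over $U_a\cap G$, which has mass at least $1/2$. We get $(e_a\cdot w-1)^2\le C\varepsilon$ for each $a$. So $\|w-s\|^2\le C\varepsilon$, and $|\chi(\nu)-j|\le C\varepsilon$. ∎
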